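# A GLEASON THEOREM FOR 2-ALTERNATING CHOQUET CAPACITIES

Claude

*Autonomous unpublished manuscript*

Symmetry is usually imposed on a Choquet capacity to make it tractable. In noncommutative probability it is largely forced. We show that, on a von Neumann algebra with no summand of type $\mathrm I_2$, every 2-alternating capacity is the sum of a linear functional and a unitarily invariant function. This gives a complete description of these capacities on countably decomposable factors not of type $\mathrm I_2$, and of their extreme points when the factor is finite. We also determine the scope of the Huber–Strassen theorem for simple alternatives on countably decomposable factors. A weakly compact, convex set of normal states has a least favorable state against every normal alternative if and only if it is a single state, or the factor is finite and the set consists of the states dominated by a symmetric, 2-alternating capacity.

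*AMS subject classifications.* Primary 60A05, 46L53; secondary 62F35, 81P50.

*Key words and phrases.* Choquet capacities, Gleason's theorem, least favorable states, majorization, quantum hypothesis testing, 2-alternating capacities.

## 1. Introduction.

Let $\mathcal A$ be a von Neumann algebra and let $\mathcal P$ be its lattice of projections. A *capacity* is a nondecreasing mapping $C:\mathcal P\to[0,1]$ with $C(0)=0$ and $C(1)=1$. It is *coherent* if $C(p)=\sup_{\rho\in M}\rho(p)$ for some nonempty set of states $M$. A function on $\mathcal P$ is *symmetric* if it takes the same value at $p$ and $upu^*$ for every unitary $u$. The reader may keep in mind the algebra $\mathbb M_n$ of complex $n\times n$ matrices. There the states are density matrices, and a symmetric capacity depends only on rank.

Write $[x>s]$ for the spectral projection of $x$ on $(s,\infty)$. The *Choquet integral* of $x\ge0$ is $\int x\,dC=\int_0^\infty C([x>s])\,ds$. We call $C$ *2-alternating* if

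$$\int(p+q)\,dC\le C(p)+C(q)\tag{1}$$

for all $p,q\in\mathcal P$. When $p$ and $q$ commute, (1) is the familiar inequality

$$C(p\vee q)+C(p\wedge q)\le C(p)+C(q).\tag{2}$$

Every state satisfies (1), and so does every capacity whose Choquet integral is an upper expectation.

In classical probability, (2) is responsible for the two main theorems on capacities. It makes the Choquet integral an upper expectation [Choquet (1954)], and it produces least favorable distributions for robust testing [Huber and Strassen (1973)]. But the capacities that satisfy it are hard to describe. Even on a finite set, finding the extreme ones is a difficult problem that goes back to Shapley (1971). Kadane and Wasserman (1996) sought characterizations of capacities as simple as those available for probabilities, and they obtained them by assuming symmetry. In particular, the symmetric, coherent, 2-alternating capacities on $[0,1]$ have concave distribution functions, and these form a simplex $\mathcal F_2$. The question we take up is how much is lost by assuming symmetry.

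When the events are projections, the answer is that only a linear term is lost. Gleason (1957) found that noncommutativity forces probabilities on projections to be linear, and Bunce and Wright (1992) extended this to bounded signed measures on all von Neumann algebras with no summand of type $\mathrm I_2$. We show that it also forces the nonadditive part of a 2-alternating capacity to be symmetric. The conclusion is empty for commutative algebras, but on a factor it is a classification. It has a statistical consequence as well. On $\mathbb M_n$, a compact, convex model that contains more than one state, but not the maximally mixed state, cannot satisfy the Huber–Strassen theorem against all simple alternatives.

Choquet expectations of self-adjoint operators were characterized through comonotonic additivity by Cerreia-Vioglio, Maccheroni, Marinacci and Montrucchio (2018); see Vourdas (2016) for another construction. The work closest to ours is that of Nagisa and Watatani (2024), who study the Choquet integral of a function of the dimension on a semifinite factor and relate its subadditivity to concavity. Unitary invariance is an assumption in their work. Here it is a conclusion.

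The paper is organized as follows. Section 2 contains the main result (Theorem 2.1), the decomposition into linear and symmetric parts. In Section 3 we specialize to countably decomposable factors not of type $\mathrm I_2$. We find all 2-alternating capacities and obtain Choquet's theorem for them (Theorem 3.1), and in the finite case we identify the extreme points (Corollary 3.1). In Section 4 we characterize the models with least favorable states (Theorem 4.1). In Section 5 we consider the other possible definition, in which (2) is required of all pairs, and show that on a factor of type $\mathrm{II}_1$ it forces a norm continuous capacity to be symmetric (Theorem 5.1). Section 6 has some final comments. For the comparison theory of projections we refer to Kadison and Ringrose (1986), Chapter 6.

## 2. A decomposition of 2-alternating capacities.

Throughout this section $C$ is a 2-alternating capacity. No continuity or coherence is assumed. We write $p^\perp=1-p$, and $p\sim q$ denotes equivalence of projections.

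THEOREM 2.1. *If $\mathcal A$ has no direct summand of type $\mathrm I_2$, then there is a bounded, hermitian, linear functional $\psi$ such that $C-\psi$ is symmetric.*

We shall use two known results.

(A) If $\mathcal A$ has no summand of type $\mathrm I_2$, every bounded function on $\mathcal P$ that is additive on orthogonal pairs extends uniquely to a bounded linear functional [Bunce and Wright (1992)].

(B) If $V$ is a bounded bilinear form on a $C^*$-algebra and $V(a,b)=0$ for all self-adjoint $a,b$ with $ab=0$, then $V(a,b)=\psi_1(ab)+\psi_2(ba)$ for two bounded linear functionals $\psi_1,\psi_2$ [Goldstein (1993), Theorem 1.10; see also Haagerup and Laustsen (1998)].

For orthogonal projections $p$ and $q$, define

$$I(p,q)=C(p)+C(q)-C(p+q).$$

The lemmas that precede the proof show that $I$ is unitarily invariant.

LEMMA 2.1. *Let $z$ be self-adjoint, with $\|z\|\le1$ and $pzp=p^\perp zp^\perp=0$. Let $q$ be a projection with $qp=qz=0$, and put $p_t=e^{itz}pe^{-itz}$. Then $f(t)=C(p_t)$ is 3-Lipschitz and $I(p_t,q)$ is constant.*

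PROOF. Let $g(t)=C(p_t+q)$. Since $z$ anticommutes with $2p-1$, we have $2p_t-1=e^{2itz}(2p-1)$. Hence,

$$x:=p_{t+\theta}+(p_{t-\theta}+q)=1+\cos(2\theta z)(2p_t-1)+q.$$

Suppose $|\theta|<\pi/4$. The operator $\cos(2\theta z)$ commutes with $p_t$ and $q$, is at least $\cos2\theta$, and equals 1 on $q$. So $x$ is at least $1+\cos2\theta$ on $p_t$, equals 1 on $q$, and is at most $1-\cos2\theta$ on $1-p_t-q$. Thus $[x>s]=p_t+q$ for $1-\cos2\theta\le s<1$, and $[x>s]=p_t$ for $1\le s<1+\cos2\theta$. By (1),

$$f(t+\theta)+g(t-\theta)\ge\cos(2\theta)\{f(t)+g(t)\}\ge f(t)+g(t)-4\theta^2.\tag{3}$$

The inequality between the outer terms is trivial for $|\theta|\ge\pi/4$.

Taking $q=0$, we see that $f(t)+2t^2$ is midpoint convex. It is locally bounded, so it is convex. For either one-sided derivative $f'(t)$, it follows that $f(t+\theta)\ge f(t)+\theta f'(t)-2\theta^2$. The choice $\theta=\pm1$ gives $|f'(t)|\le3$. The same argument, applied to $p+q$, shows that $g$ is Lipschitz.

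By (3), the function $\theta\mapsto f(t+\theta)+g(t-\theta)+4\theta^2$ has a minimum at 0. Therefore $f'(t)=g'(t)$ wherever both derivatives exist, and $f-g$ is constant. □

LEMMA 2.2. (i) *$|C(p)-C(p')|\le5\|p-p'\|$ for all $p,p'\in\mathcal P$.*

(ii) *If $pq=0$ and the unitary $u$ commutes with $q$, then $I(upu^*,q)=I(p,q)$.*

PROOF. For (i) we may assume $\|p-p'\|<1$. The unitary $w=(2p'-1)(2p-1)$ satisfies $\|w-1\|=2\|p-p'\|<2$. Using the principal logarithm, write $w=e^{2iz}$, where $\|z\|=\arcsin\|p-p'\|$. Conjugation by $2p-1$ inverts $w$, so $z$ anticommutes with $2p-1$ and $p'=e^{iz}pe^{-iz}$. Lemma 2.1, after rescaling $z$, gives $|C(p)-C(p')|\le3\|z\|$, which proves (i).

If $q$ is orthogonal to both $p$ and $p'$, then $wq=q$ and so $zq=0$. Lemma 2.1 then gives $I(p',q)=I(p,q)$. Thus $I(\cdot,q)$ is locally constant in the norm topology. For (ii), write $u=e^{iy}$ with $y$ self-adjoint and commuting with $q$, and follow the path $e^{ity}pe^{-ity}$. □

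LEMMA 2.3. *Suppose $\mathcal A$ has no summand of type $\mathrm I_2$. Let $pq=0$, let $v$ be a partial isometry with $v^*v\le p$ and $vv^*\le q$, and let $u=\exp\{t(v-v^*)\}$, $t\in\mathbb R$. Then $I(upu^*,uqu^*)=I(p,q)$.*

PROOF. Put $e=v^*v$, $f=vv^*$, $e'=ueu^*$ and $f'=ufu^*$. The unitary $u$ commutes with $e+f$ and is the identity on its complement. Lemma 2.2(ii), applied to the pairs $(e,p-e)$ and $(f,q-f)$, gives

$$C(upu^*)-C(p)=C(e')-C(e),\qquad C(uqu^*)-C(q)=C(f')-C(f).$$

Since $u$ fixes $p+q$ and $e+f$, it suffices to prove that $I(e',f')=I(e,f)$.

First suppose there is a projection $g\sim e$ orthogonal to $e+f$. Then

$$I(e,f)=I(g,f)=I(g,f')=I(e',f').$$

Each equality follows from Lemma 2.2(ii), because one argument is moved by a unitary that commutes with the other. The three unitaries are an exchange of $e$ and $g$, the unitary $u$, and an exchange of $g$ and $e'$.

In general, take a maximal orthogonal family of pairs of equivalent subprojections of $e$. This gives $e=e_1+e_2+e_3$, where $e_1\sim e_2$ and $e_3$ is abelian. Let $f_j=ve_jv^*$. Then $u$ is the product of the three commuting unitaries defined by the partial isometries $ve_j$, and we may apply them in succession. So we need only find $g_j\sim e_j$ orthogonal to $e_j+f_j$.

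Take $g_1=e_2$ and $g_2=e_1$. For $j=3$, let $r=1-e_3-f_3$ and let $c(\cdot)$ denote central support. The central projection $c(e_3)(1-c(r))$ is the sum of two equivalent abelian projections. It must vanish, since there is no summand of type $\mathrm I_2$. Hence $c(e_3)\le c(r)$. As $e_3$ is abelian, it is equivalent to a subprojection $g_3$ of $r$. □

LEMMA 2.4. *If $\mathcal A$ has no summand of type $\mathrm I_2$ and $pq=0$, then $I(upu^*,uqu^*)=I(p,q)$ for every unitary $u$.*

PROOF. Let $\Phi(w)=I(wpw^*,wqw^*)$, and let $G$ be the set of unitaries $u$ such that $\Phi(wu)=\Phi(w)$ for all unitaries $w$. This is a group, and it is norm closed by Lemma 2.2(i). Apply Lemmas 2.2(ii) and 2.3 to the pairs $(wpw^*,wqw^*)$. We find that $G$ contains every unitary that commutes with $p$ or with $q$, as well as the unitaries of Lemma 2.3.

By the Lie product formula, the self-adjoint $z$ with $e^{itz}\in G$ for all $t$ form a closed real subspace $\mathfrak g$. By the polar decomposition and the spectral theorem, every element of $q\mathcal Ap$ is a norm limit of positive combinations of partial isometries in $q\mathcal Ap$. Hence $qzp+pzq\in\mathfrak g$ for every self-adjoint $z$. With $r=1-p-q$,

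$$z=(qzp+pzq)+q^\perp zq^\perp+(qzq+qzr+rzq).$$

The second term commutes with $q$ and the third commutes with $p$. So $\mathfrak g$ contains every self-adjoint element. Since every unitary is an exponential, $G$ is the whole unitary group. □

PROOF OF THEOREM 2.1. For a unitary $u$, the function $p\mapsto C(upu^*)-C(p)$ is additive on orthogonal pairs, by Lemma 2.4. By (A), it extends to a bounded hermitian functional $\varphi_u$. Lemma 2.2(i) gives

$$\|\varphi_u\|\le4\sup_p|\varphi_u(p)|\le40\|u-1\|.$$

Also, $\varphi_{uw}=\varphi_u\circ\mathrm{Ad}\,w+\varphi_w$, where $\mathrm{Ad}\,w(x)=wxw^*$.

On pairs $(\chi,c)$, with $\chi$ a bounded hermitian functional and $c$ real, define

$$T_u(\chi,c)=(\chi\circ\mathrm{Ad}\,u+c\varphi_u,\ c).$$

Then $T_{uw}=T_wT_u$ and $\|T_u-1\|=O(\|u-1\|)$. For self-adjoint $z$, the group $t\mapsto T_{e^{itz}}$ is norm continuous and so has a bounded generator $L_z$, with $\|L_z\|=O(\|z\|)$. By the Lie product formula, $L_z$ is linear in $z$. Consequently,

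$$V(z,x)=\frac d{dt}\Big|_{t=0}\varphi_{e^{itz}}(x)$$

is a bounded, real bilinear form on the self-adjoint elements.

If $z$ commutes with a projection $p$, then $V(z,p)=0$. By the spectral theorem, $V(z,x)=0$ whenever $z$ and $x$ commute. So (B) applies to the complex bilinear extension of $V$, and $V(z,1)=0$ gives $\psi_2=-\psi_1$. Therefore $V(z,x)=\psi(i(zx-xz))$ with $\psi=-i\psi_1$. Because $V$ is real on self-adjoint pairs, we may replace $\psi$ by its hermitian part.

Finally, for $p_t=e^{itz}pe^{-itz}$,

$$\frac d{dt}C(p_t)=V(z,p_t)=\psi(i(zp_t-p_tz))=\frac d{dt}\psi(p_t).$$

Thus $C-\psi$ is constant on the unitary orbit of $p$. □

EXAMPLE 2.1 (Two dimensions). A positive element of $\mathbb M_2$ has the form $\alpha1+\beta p$ with $\alpha,\beta\ge0$. So the Choquet integral of any coherent capacity is an upper expectation, and (1) holds. If $M$ is an ellipsoid in the Bloch ball that is not itself a ball, its capacity has no decomposition as in Theorem 2.1. The exclusion of type $\mathrm I_2$ is therefore necessary.

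## 3. Distribution functions and extreme points.

In this section and the next, $\mathcal A$ is a countably decomposable factor. This includes all finite factors and the bounded operators on a separable Hilbert space. Let $d$ be the dimension function and let $D=d(\mathcal P)$. In a finite factor, $d$ is the tracial state $\tau$, and $D$ is $\{0,1/n,\dots,1\}$ or $[0,1]$. In an infinite factor, $d(p)=\infty$ exactly when $p\sim1$. Two projections are unitarily equivalent if and only if they have equal dimensions and their complements have equal dimensions.

A *concave distribution* is a nondecreasing $F:D\to[0,1]$, with $F(0)=0$, that is concave on the finite part of $D$. We do not require $F(d(1))=1$. When the finite part of $D$ is discrete, we extend $F$ by linear interpolation. We write $\rho\triangleleft C$ if $\rho$ is a state and $\rho(p)\le C(p)$ for all $p$.

THEOREM 3.1. *Let $C$ be a capacity on a countably decomposable factor that is not of type $\mathrm I_2$. The following three statements are equivalent:*

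(i) *$C$ is 2-alternating.*

(ii) *$\int x\,dC=\max_{\rho\triangleleft C}\rho(x)$ for every $x\ge0$. In particular, $C$ is coherent.*

(iii) *There are a positive linear functional $\varphi$ and a concave distribution $F$ such that*

$$C(p)=\varphi(p)+F(d(p)).\tag{4}$$

*When the factor is finite, we may take $F'(1^-)=0$, and then $\varphi$ and $F$ are unique.*

Some notation is needed. Put $F_t(s)=\min\{s/t,1\}$ for $0<t<\infty$. Let $F_0$ be the indicator of $\{s>0\}$ and let $F_\infty$ be the indicator of $\{s=\infty\}$. Every concave distribution can be written as

$$F=\int F_t\,Q(dt)\tag{5}$$

for a finite measure $Q$ on $[0,d(1)]$. On $[0,1]$ this is the representation in Theorem 4.2 of Kadane and Wasserman (1996). In general it follows by integration by parts. We take $Q(dt)=-t\,dF'(t)$ in the interior and put mass $F(0^+)$ at 0. At the right endpoint the mass is $F'(1^-)$ if $d(1)=1$, and $F(\infty)-\lim_{s\to\infty}F(s)$ otherwise. In type III we simply have $F=F(\infty)F_0$.

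For self-adjoint $x$ in a finite factor, or positive $x$ in a semifinite factor, the decreasing rearrangement of $x$ and its integral are

$$e_s(x)=\inf\{c;\ d([x>c])\le s\},\qquad\Lambda_x(t)=\int_0^te_s(x)\,ds.$$

PROOF OF THEOREM 3.1. (i) implies (iii). Write $C=\psi+S$ as in Theorem 2.1. Then $S$ is bounded and satisfies (2) on commuting pairs. If $s-\delta$, $s$ and $s+\delta$ are finite elements of $D$, there are commuting projections of dimension $s$ whose meet and join have dimensions $s-\delta$ and $s+\delta$. So, on finite projections, $S=H\circ d$, where $H$ is bounded and midpoint concave, hence concave.

Suppose $\mathcal A$ is finite. Split a projection $p$ into pieces $p_j$ of equal trace $s$, and add the inequalities $C(1-p_j)\le C(1)$. This gives

$$\psi(p)+\tau(p)\,\frac{H(1)-H(1-s)}s\ge0.$$

Take $s=1/n$ in $\mathbb M_n$, and let $s\to0$ in type $\mathrm{II}_1$. It follows that $c=H'(1^-)$ is finite and that $\varphi=\psi+c\tau$ is positive. The function $F(s)=H(s)-cs$ is concave with $F'(1^-)=0$, so it is nondecreasing. This proves (4). In two such representations, the functionals differ by a bounded, unitarily invariant functional, which is a multiple of $\tau$. The condition on $F'(1^-)$ makes this multiple 0.

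Now suppose $\mathcal A$ is infinite. On projections that are infinite and have infinite complement, $S$ has a constant value $c$. Every infinite projection contains an orthogonal sequence of infinite projections $q_n$, and $\psi(q_n)\to0$ because $\psi$ is bounded.

Let $p^\perp$ be finite. Split $p$ into three infinite pieces, and apply (2) to two different sums of two pieces. This gives $S(p)\le c$. Taking $q_n\le p$ in $C(p-q_n)\le C(p)$ gives $S(p)\ge c$. Thus $S=c$ on all infinite projections, and $S=F\circ d$ with $F(\infty)=c$.

Next let $p^\perp$ be infinite and take $q_n\le p^\perp$. From $C(p)\le C(p+q_n)$ we get $S(p)\le c$, and from $C(q_n)\le C(p+q_n)$ we get $\psi(p)\ge0$. Every projection is a sum of two projections with infinite complements, so $\psi$ is positive. A bounded concave function on a half-line is nondecreasing. Hence (4) holds with $\varphi=\psi$.

(iii) implies (ii). For $x\ge0$, the Choquet integral with respect to $F_t\circ d$ is $\Lambda_x(t)/t$ if $0<t<\infty$. It is $\|x\|$ if $t=0$, and $\lim_{s\to\infty}\Lambda_x(s)/s$ if $t=\infty$. Each of these is subadditive in $x$ [Fack and Kosaki (1986), Theorem 4.4]. By (4) and (5), so is $\int x\,dC$.

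For self-adjoint $x$, define $E(x)=\int(x+c)\,dC-c$, where $c$ is large. Then $E$ is sublinear, $E(\pm1)=\pm1$, and $E(x)\le0$ for $x\le0$. By the Hahn–Banach theorem, $E$ is the maximum of the linear functionals below it, and these are states dominated by $C$. Conversely, if $\rho\triangleleft C$ and $x\ge0$, then $\rho(x)=\int_0^\infty\rho([x>s])\,ds\le\int x\,dC$.

(ii) implies (i). Take $x=p+q$. □

COROLLARY 3.1 (Extreme points). *Let $\mathcal A=\mathbb M_n$ with $n\ge3$ and $J=\{1/n,\dots,(n-1)/n\}$, or let $\mathcal A$ be a factor of type $\mathrm{II}_1$ and $J=[0,1)$. Every 2-alternating capacity has a unique representation*

$$C(p)=\varphi(p)+\int_JF_t(\tau(p))\,Q(dt),$$

*where $\varphi$ is a positive functional, $Q$ is a measure and $\varphi(1)+Q(J)=1$. The extreme 2-alternating capacities are the pure states and the capacities $F_t\circ\tau$, $t\in J$.*

PROOF. In (5), $F$ and $Q$ determine each other, and $F'(1^-)=0$ says that $Q$ has no mass at 1. By Theorem 3.1, $(\varphi,Q)\mapsto C$ is an affine bijection onto the 2-alternating capacities. The extreme pairs are $(\varphi,0)$ with $\varphi$ pure and $(0,\delta_t)$ with $t\in J$. □

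Thus the extreme points of $\mathcal F_2$, together with the pure states, account for all 2-alternating capacities on a factor of type $\mathrm{II}_1$.

EXAMPLE 3.1 ($\varepsilon$-contamination). Fix a state $\rho$ and let $M$ consist of all $(1-\varepsilon)\rho+\varepsilon\nu$, where $\nu$ is a state. Then $C=(1-\varepsilon)\rho+\varepsilon F_0\circ d$ is 2-alternating. On a countably decomposable factor of type III, Theorem 3.1 shows that there are no other 2-alternating capacities.

EXAMPLE 3.2 (Known support). Let $M$ be the set of states on $\mathbb M_3$ supported by a projection $r$ of rank 2. Then $C(p)=\|rpr\|$. The classical analogue, the set of all probabilities on a given subset, is 2-alternating. Here, $C(p)=1$ for all $p$ of rank 2, so (4) would make $\varphi$ a multiple of $\tau$. Since $C$ is not constant on projections of rank 1, it is not 2-alternating.

## 4. Least favorable states.

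Let $M$ be a nonempty, convex, weakly compact set of normal states and let $C(p)=\max_{\rho\in M}\rho(p)$. On $\mathbb M_n$, this just means that $M$ is a closed convex set of density matrices. A *test* is an operator $T$ with $0\le T\le1$. For a state $\rho$ and a positive functional $\omega$, put

$$R(\rho,\omega)=\min_T\{\rho(T)+\omega(1-T)\}=\tfrac12\{1+\omega(1)-\|\rho-\omega\|\}.$$

If $\sigma$ is a state, then $R(\rho,\lambda\sigma)/(1+\lambda)$ is the Bayes risk for testing $\rho$ against $\sigma$ at prior odds $\lambda$. We say that $\rho_0\in M$ is *least favorable against $\sigma$* if

$$R(\rho_0,\lambda\sigma)\ge R(\rho,\lambda\sigma)\qquad\text{for all }\rho\in M\text{ and all }\lambda>0.$$

The point is that one state must serve for all $\lambda$. We say that $M$ has the *Huber–Strassen property* if there is a least favorable state against every normal state $\sigma$. On a finite sample space, this property holds if and only if $M$ is the set of probabilities dominated by a 2-alternating capacity [Huber and Strassen (1973)].

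THEOREM 4.1 (Characterization of the Huber–Strassen property). *Let $M$ be a nonempty, convex, weakly compact set of normal states on a countably decomposable factor, which may be of type $\mathrm I_2$. Then $M$ has the Huber–Strassen property if and only if one of the following holds:*

(i) *$M$ consists of a single state.*

(ii) *The factor is finite and $M=\{\rho;\ \rho\triangleleft F\circ\tau\}$ for a continuous, concave distribution $F$ with $F(1)=1$.*

The proof is divided into four lemmas. The first uses a steeply decreasing alternative, a device from the converse theorem of Huber and Strassen.

LEMMA 4.1. *If $M$ has the Huber–Strassen property, then $\max_{\rho\in M}\rho(x)=\int x\,dC$ for all $x\ge0$. Hence $C$ is 2-alternating and $M=\{\rho;\ \rho\triangleleft C\}$.*

PROOF. Let $p_1\le\cdots\le p_k$ be projections. We show that some member of $M$ agrees with $C$ at all of them. Choose $\rho_j\in M$ with $\rho_j(p_j)=C(p_j)$. For $L\ge2$, define

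$$\omega=\sum_{i=1}^kL^{-2i}\rho_i(p_i\,\cdot\,p_i),\qquad\omega_j=L^{2j+1}\omega.$$

If $\omega=0$, then every $C(p_j)$ is 0 and there is nothing to prove. Otherwise, let $\rho^L$ be least favorable against $\omega/\omega(1)$. Using the test $p_j$,

$$R(\rho^L,\omega_j)\le\rho^L(p_j)+\omega_j(p_j^\perp)\le\rho^L(p_j)+2/L.$$

On the other hand, for any test $T$, the Cauchy–Schwarz inequality gives

$$\rho_j(T)\le L\rho_j(p_jTp_j)+\frac L{L-1}\rho_j(p_j^\perp Tp_j^\perp)\le\omega_j(T)+\frac L{L-1}\{1-C(p_j)\}.$$

Hence $R(\rho_j,\omega_j)=1-\max_T(\rho_j-\omega_j)(T)\ge C(p_j)-2/L$. It follows that $\rho^L(p_j)\ge C(p_j)-4/L$ for all $j$. A weak cluster point of $\rho^L$, as $L\to\infty$, is the required state.

This proves the identity when $x$ has finite spectrum. The general case follows by approximating $x$ uniformly by nondecreasing step functions of $x$. The identity implies (1). Finally, if $\rho\triangleleft C$, then $\rho(x)\le\max_{\nu\in M}\nu(x)$ for all $x\ge0$, so $\rho\in M$ by the separation theorem. □

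On a finite factor, normal functionals have densities in $L^1(\tau)$. For self-adjoint $x\in L^1(\tau)$ and a projection $q$ of trace $t\in(0,1)$, we have Ky Fan's inequality $\tau(xq)\le\Lambda_x(t)$. Indeed, with $c=e_t(x)$,

$$\tau((x-c)q)\le\tau((x-c)_+)=\Lambda_x(t)-ct.$$

Equality holds exactly when $[x>c]\le q\le[x\ge c]$. We then call $q$ a *top projection* of $x$. Top projections exist for each $t\in D\cap(0,1)$, and they commute with $x$. The top projection of trace $t$ is unique unless $\Lambda_x$ is affine near $t$.

LEMMA 4.2. *Let $\mathcal A$ be a finite factor not of type $\mathrm I_2$. If $M$ has the Huber–Strassen property and contains more than one state, then $C=\tilde F\circ\tau$ for a continuous, concave distribution $\tilde F$.*

PROOF. By Lemma 4.1 and Theorem 3.1, $C=\varphi+F\circ\tau$ with $F'(1^-)=0$, and $F\ne0$. By Dini's theorem, $C(p_\alpha)\to0$ whenever $p_\alpha\downarrow0$. So $F$ is continuous and $\varphi$ has a density $h\ge0$. We must show that $h$ is a scalar.

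Since $F$ is not affine on $[0,1]$, there is $t\in(0,1)$ such that $F$ is not affine on any neighborhood of $t$. Necessarily $t\in D$. Let $p$ be any projection of trace $t$. Choose $b\ge0$ in $L^1(\tau)$, with support $p$, such that $e_s(b)=1+F'(s)$ for almost all $s<t$. Put

$$a=php+b,\qquad x_\lambda=\lambda a-h,\qquad\lambda\ge1.$$

We claim that $\Lambda_{x_\lambda}-F$ is maximized at $t$. For $c>0$, the inequality $px_\lambda p\ge b$ implies $[b>c]\wedge[x_\lambda\le c]=0$, so $\tau([x_\lambda>c])\ge\tau([b>c])$. Thus $e_s(x_\lambda)\ge e_s(b)$ for $s<t$. Similarly, $p^\perp x_\lambda p^\perp\le0$ implies $\tau([x_\lambda>0])\le t$, so $e_s(x_\lambda)\le0$ for $s\ge t$. The derivative of $\Lambda_{x_\lambda}-F$ is therefore positive almost everywhere on $(0,t)$ and nonpositive on $(t,1)$. This proves the claim.

Let $\rho_0$ be least favorable against the state with density $a/\tau(a)$, and write its density as $h+k$. Since $\rho_0\triangleleft C$, we have $\Lambda_k\le F$. By the definition of $\rho_0$, the minimax theorem [Sion (1958)] and Lemma 4.1,

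$$\max_T\{\lambda\tau(aT)-\rho_0(T)\}=\sup_T\Big\{\lambda\tau(aT)-\int T\,dC\Big\}.$$

With $q_s=[T>s]$, the last expression in braces is

$$\int_0^1\{\tau(x_\lambda q_s)-F(\tau(q_s))\}\,ds\le\Lambda_{x_\lambda}(t)-F(t).$$

Now take as a test a top projection $r_\lambda$ of $x_\lambda$ with trace $t$. We obtain

$$\Lambda_{x_\lambda}(t)-\tau(kr_\lambda)\le\Lambda_{x_\lambda}(t)-F(t).$$

Hence $\tau(kr_\lambda)=\Lambda_k(t)=F(t)$, and $r_\lambda$ is also a top projection of $k$.

If $\Lambda_k$ were affine near $t$, then $F-\Lambda_k$ would be concave and nonnegative near $t$, and zero at $t$. It would then vanish near $t$, contrary to the choice of $t$. So $k$ has only one top projection of trace $t$, and $r_\lambda=r$ does not depend on $\lambda$.

Divide the inequality $\tau(x_\lambda r)\ge\tau(x_\lambda p)$ by $\lambda$ and let $\lambda\to\infty$. This gives $\tau(ar)\ge\tau(a)$. Since $a$ has support $p$, it follows that $r\ge p$, and so $r=p$. Therefore $p$ commutes with $x_1=a-h$, and hence with $h$.

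But $p$ was an arbitrary projection of trace $t$. These projections generate $\mathcal A$, because any projection of smaller trace is the meet of those above it. Thus $h$ is a scalar, and we may take $\tilde F(s)=hs+F(s)$. □

LEMMA 4.3. *On $\mathbb M_2$, the Huber–Strassen property implies* (i) *or* (ii) *of Theorem 4.1.*

PROOF. Identify states with points of the closed unit ball $B\subset\mathbb R^3$. For states $\rho$ and $\sigma$ with Bloch vectors $r$ and $s$,

$$\|\rho-\lambda\sigma\|=\max\{|1-\lambda|,\ |r-\lambda s|\}.$$

Let $\pi$ be the nearest point map onto $M$, which is Lipschitz, and let $U=\operatorname{int}B\setminus M$. If $s\in U$ and $\lambda$ is near 1, the distance from $\lambda s$ to $M$ exceeds $|1-\lambda|$. So the least favorable state against $s$ equals $\pi(\lambda s)$ for all such $\lambda$. Consequently,

$$\langle\lambda s-\pi(s),\ \pi(s')-\pi(s)\rangle\le0$$

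for all $s'$ and all $\lambda$ near 1.

Where $\pi$ is differentiable, this shows that the range of its derivative is orthogonal to $\lambda s-\pi(s)$ for all such $\lambda$, and hence to $\pi(s)$. Thus $|\pi|^2$ has gradient 0 almost everywhere on $U$. It is therefore constant on each of the countably many components of $U$.

Every point of $\partial M\cap\operatorname{int}B$ lies in $\pi(U)$. So the norm takes only countably many values on the connected set $\partial M$, and must be constant there. It follows that $M$ is a point or a ball centered at 0. The ball of radius $\kappa$ is given by (ii) with $F(1/2)=(1+\kappa)/2$. □

The last lemma is essentially the classical theorem, applied in a commutative subalgebra that contains the alternative. We include the construction.

LEMMA 4.4. *The sets in* (ii) *of Theorem 4.1 have the Huber–Strassen property.*

PROOF. Let $\sigma$ have density $y$ and put $\Lambda=\Lambda_y$. Refine the spectral projections of $y$ to a chain $(p_s)_{s\in D}$ with $\tau(p_s)=s$ and $y=\int\Lambda'(s)\,dp_s$. Let $s_1$ be the first point at which $\Lambda=1$. Then $\Lambda$ is a homeomorphism of $[0,s_1]$ onto $[0,1]$. Let $H$ be the greatest convex minorant of $F\circ\Lambda^{-1}$. Define $G=H\circ\Lambda$ on $[0,s_1]$ and $G=F$ on $[s_1,1]$.

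The function $G$ is continuous and nondecreasing, with $G\le F$, $G(0)=0$ and $G(1)=1$. At an interior point where $G=F$, a supporting line of $F$ also supports $G$ from above. Near a point where $G<F$, the function $G$ is a nondecreasing affine function of $\Lambda$, and so is concave. Thus $G$ has a local upper supporting line at every interior point, which implies that it is concave. On $\mathbb M_n$ it is piecewise linear, with nodes in $D$.

Let $\rho_0$ have density $\int G'(s)\,dp_s$. By Ky Fan's inequality, $\rho_0\in M$. Fix $\lambda>0$. The function $\lambda\Lambda-G$ first increases and then decreases, in the weak sense, because $H$ is convex. Its maximum is attained at some $s\in D$ with $G(s)=F(s)$. Hence, for every $\rho\in M$,

$$\max_T(\lambda\sigma-\rho_0)(T)=\int_0^1(\lambda\Lambda'-G')_+=\lambda\Lambda(s)-F(s)\le(\lambda\sigma-\rho)(p_s).$$

Since $R(\rho,\lambda\sigma)=\lambda-\max_T(\lambda\sigma-\rho)(T)$, the state $\rho_0$ is least favorable. □

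PROOF OF THEOREM 4.1. Sufficiency is trivial for (i), and is Lemma 4.4 for (ii). For finite factors, necessity follows from Lemmas 4.1–4.3.

Suppose the factor is infinite. By Lemma 4.1 and Theorem 3.1, $C=\varphi+F\circ d$. Let $(q_n)$ be an orthogonal sequence of infinite projections. By Dini's theorem,

$$F(\infty)\le C\Big(\sum_{m\ge n}q_m\Big)\to0.$$

So $F=0$ and $M=\{\varphi\}$. □

EXAMPLE 3.1 (Continued). Every set in (ii) contains $\tau$, since $F(s)\ge s$. So on $\mathbb M_n$, no closed convex set that has more than one member and omits $\tau$ has the Huber–Strassen property. This covers all sufficiently small contamination or trace distance neighborhoods of any state $\rho\ne\tau$. More precisely, for $0<\varepsilon<1$ the contamination neighborhood of $\rho$ has the property if and only if $\rho=\tau$, although its capacity is always 2-alternating.

## 5. The lattice inequality.

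One could instead define 2-alternation by requiring (2) for all pairs of projections, commuting or not. On a factor of type $\mathrm{II}_1$, this leaves no room even for a linear term. Note that every coherent capacity is norm continuous.

THEOREM 5.1. *Let $C$ be a norm continuous capacity on a factor of type $\mathrm{II}_1$. Then* (2) *holds for all $p,q\in\mathcal P$ if and only if $C=F\circ\tau$ for a concave distribution $F$.*

PROOF. Sufficiency follows from concavity and the identity $\tau(p\vee q)+\tau(p\wedge q)=\tau(p)+\tau(q)$.

Assume (2). Let $a\le p\le b$ be projections with $\tau(p-a)=\tau(b-p)$, and let $v$ be a partial isometry from $p-a$ to $b-p$. Put $p_\theta=e^{\theta(v-v^*)}pe^{-\theta(v-v^*)}$. For $0<\theta<\pi/2$, we have $p\wedge p_\theta=a$ and $p\vee p_\theta=b$. Letting $\theta\to0$ in (2) gives $C(a)+C(b)\le2C(p)$. So $C$ is a concave function of the trace along every chain. In particular,

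$$0\le C(p)-C(p')\le1-\tau(p')/\tau(p)\qquad\text{if }p'\le p\ne0.\tag{6}$$

It remains to prove that $C$ is symmetric.

Take $N$ orthogonal projections of trace $1/N$. For an ordering $\pi$ of them, let $c_k(\pi)$ be the capacity of the sum of the first $k$. This sequence is concave and nondecreasing. So $\Delta_k=2c_k-c_{k-1}-c_{k+1}\ge0$, and summation by parts gives $\sum_{k<N}k\Delta_k\le1$.

Exchanging the projections in positions $k$ and $k+1$ changes only $c_k$. By concavity of the new sequence, it lowers $c_k$ by at most $\Delta_k/2$. Hence a round of disjoint adjacent exchanges, producing a sequence $c'$, satisfies $\sum_kk(c_k-c_k')_+\le1/2$. Any two orderings are joined by at most $N$ such rounds, by the odd–even transposition sort [Knuth (1973), Section 5.3.4]. Therefore

$$\sum_kk\{c_k(\pi)-c_k(\pi')\}_+\le N/2.$$

Suppose $\eta=c_m(\pi)-c_m(\pi')>0$. By (6), $c_k(\pi)-c_k(\pi')\ge\eta/2$ whenever $m(1-\eta/2)\le k\le m$. There are at least $m\eta/2$ such $k$, and each is at least $m/2$. Thus

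$$c_m(\pi)-c_m(\pi')\le2\sqrt N/m.\tag{7}$$

Let $p$ and $q$ commute and have the same trace $t\in(0,1)$. Choose as many of the $N$ projections as possible under each of $pq$, $p-pq$ and $q-pq$. Then $p$ and $q$ each contain a sum of $m\ge tN-2$ of them. By (6) and (7),

$$|C(p)-C(q)|\le\frac{2\sqrt N}{tN-2}+\frac2{tN}.$$

Letting $N\to\infty$ gives $C(p)=C(q)$.

Finally, let $p$ and $q=upu^*$ be any two projections of trace $t$, and put $\delta=(1-t)/2$. Partition 1 into finitely many projections $z_j$ of trace at most $\delta$ that commute with $u$. Then $u$ is the product of the unitaries $uz_j+z_j^\perp$. Applying these one at a time, we may assume that $\tau(p\wedge q)\ge t-\delta$, and hence that $\tau(p\vee q)\le t+\delta$. Choose $e$ orthogonal to $p\vee q$ with trace $t-\tau(p\wedge q)$. The projection $r=p\wedge q+e$ has trace $t$ and commutes with both $p$ and $q$. So $C(p)=C(r)=C(q)$. □

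Theorem 5.1 does not extend to $\mathbb M_n$, $n\ge2$. There, if $F$ is strictly concave on $D$ with $F(1)=1$, and $\varepsilon$ is small, then $(1-\varepsilon)F\circ\tau+\varepsilon\rho$ satisfies (2) for every state $\rho$.

## 6. Conclusion.

The symmetric, 2-alternating capacities are a small and convenient family in classical robustness. On a countably decomposable factor not of type $\mathrm I_2$, they and the states generate all 2-alternating capacities. Among weakly compact convex models on such a factor, only single states and symmetric models admit least favorable states against all normal alternatives.

Two questions remain. First, when the algebra has a nontrivial center, Theorem 2.1 still applies, but we have not described the symmetric parts that can occur or proved that (1) implies subadditivity of the whole integral. Second, Theorem 4.1 concerns exact optimality against all simple alternatives. A quantitative version would say how much Bayes risk is lost when one state is used at all prior odds, perhaps in terms of the distance from the model to its unitary translates.
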